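\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{defin}{Definition}
\newtheorem{assum}{Assumption}
\newtheorem{conj}{Conjecture}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\X}{\mathcal X}
\newcommand{\I}{\mathcal I}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\one}{\mathbf 1}

\title{How many dependent layers can a directed network have\\ before its communities cannot be counted?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The layers of a multi-layer directed network are seldom independent, and two communities may differ only in how their edges co-occur across layers. We determine when the numbers $K_s$ and $K_r$ of sender and receiver communities can be estimated if the dependence among the $L$ layers is arbitrary and unknown. For $n$ nodes and boundedly many balanced communities at constant total variation distance, counting is possible up to $L=\frac52\log_2n+O(1)$ layers and impossible beyond. A polynomial-time algorithm reaches $(2-o(1))\log_2n$ layers, and the constant $2$ is optimal under the noisy XOR conjecture. For polynomially many communities the statistical limit is asymmetric:
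\[
2^L\,\min(K_s,K_r)\,\max(K_s,K_r)^{3/2}=n^{5/2+o(1)}.
\]
These limits follow from minimax separation rates that cover every sparsity level and every number of layers. The rates are tight up to constants for counting boundedly many communities, and for exactly recovering up to polynomially many. The estimator for the latter task has no tuning parameter and needs no preliminary clustering.
\end{abstract}

\section{Introduction}
A multi-layer directed network records several kinds of directed relations among the same nodes. In a trade network, each ordered pair of countries carries the list of products that the first exports to the second. Such lists are highly structured. Some products travel together and others are substitutes, so two exporters can sell every product equally often and still sell very different baskets.

Community detection in these networks groups the nodes twice, as senders and as receivers \cite{RQY}. The usual framework is the multi-layer stochastic co-block model (ML-ScBM) \cite{SGCY}, in which the layers are independent given the two groupings. Clustering algorithms for this model and its undirected version \cite{LL,SGCY} take the numbers of communities as input. For a single layer, that number can be chosen by goodness-of-fit testing \cite{Lei,JKLW}. Qing \cite{Qing} carried this approach to the ML-ScBM, using the largest singular value of a residual summed over layers. The resulting estimator of $(K_s,K_r)$ is consistent if the communities differ in their layer-averaged edge probabilities, an exact clustering routine is available, and growth conditions including $K_{\max}^2L\log n=o(n)$ hold, where $K_{\max}=\max(K_s,K_r)$.

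Dependence between layers affects this approach in two ways. It changes the calibration: if the layers are copies of one another, the normalized residual is inflated by $\sqrt L$. It also changes what a community is. Suppose that two layers of density $1/2$ agree within communities and disagree between them. The communities are then obvious, although each layer is an Erd\H os--R\'enyi graph and all edge probabilities are equal.

The model that captures this assigns to each block an arbitrary distribution on $\{0,1\}^L$. Barbillon et al.\ \cite{BDLB} studied it for fixed $L$, and recent work treats dependence through probit models \cite{SZWW} and motif counts \cite{SO}. It is a labelled block model \cite{HLM} with $2^L$ labels. Optimal recovery results are available when the set of labels is fixed \cite{YP}, when the label distributions are treated as known \cite{ADL}, and when they have regular densities on the line \cite{XJL}. For many independent layers, Lei, Zhang and Zhu \cite{LZZ} found the statistical and low-degree thresholds of a two-block model. To our knowledge, the limits are unknown when the dependence is unrestricted and $L$ grows. This regime arrives early. The trade network in \cite{Qing} has about $45{,}000$ ordered pairs and $2^{30}$ possible patterns.

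This paper determines those limits. Its contributions are as follows.
\begin{itemize}
\item \textbf{The minimax rate for counting.} For dense networks with boundedly many balanced communities, the squared total variation distance needed for counting is of order
\[
\frac1n+\frac{2^{L/2}}{n^{3/2}}+\frac{2^L}{n^{5/2}}
\]
(Theorems \ref{thm:gof} and \ref{thm:lower}, which also cover sparse networks). Unknown dependence is therefore free up to $\log_2n$ layers, and counting breaks down at $\frac52\log_2n$. Near this limit the possible patterns outnumber the observations by a factor $\sqrt n$.

\item \textbf{An optimal estimator for many asymmetric communities.} Among the labelings in which the data justify every separation of two nodes, we select one with the most classes. It recovers both counts and all labels at the optimal rate for exact recovery (Theorems \ref{thm:cert} and \ref{thm:lower}). This gives the largest admissible number of layers, with its leading constant, as a function of the community sizes, the edge density and the separation (Theorem \ref{thm:layers}).

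\item \textbf{The limit for polynomial time.} For boundedly many communities, a spectral algorithm attains the rate $2^{L/2}/n$ up to logarithms (Theorem \ref{thm:poly}). An average-case reduction shows that a polynomial improvement would refute the noisy XOR conjecture (Theorem \ref{thm:hard}). This is our only conditional result.
\end{itemize}

Several ingredients come from distribution testing. With known labels, comparing two blocks is a closeness test, which works up to $3\log_2n$ layers \cite{CDVV}. The upper bound for boundedly many communities can also be obtained, in the dense case, from the high-confidence tester of \cite{DGKPP} and a union bound. Classifying one node from labelled blocks is a likelihood-free test \cite{GP}, and learning a score on one sample to use on another follows \cite{GHP}. Hiding informative symbols among more frequent decoys is an idea from \cite{BFRSW,CDVV,DK}. Those lower bounds concern samples of known origin and do not imply ours for counting, where the signal is also hidden by an unknown split of the nodes. A union bound over all labelings is too costly when there are many communities, and the selection rule is designed to avoid it.

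Section \ref{sec:model} sets up the problem. Section \ref{sec:test} constructs the test, Section \ref{sec:alg} the selection algorithms, and Section \ref{sec:lower} the lower bounds. Section \ref{sec:conc} concludes. Proofs are in the Appendix.

\section{Model and problem setup}\label{sec:model}
\subsection{The co-block model with dependent layers}
Let $A^{(1)},\dots,A^{(L)}$ be the adjacency matrices. We call an ordered pair $(i,j)$ with $i\ne j$ a \emph{cell}. Its \emph{pattern} is $X_{ij}=(A^{(1)}_{ij},\dots,A^{(L)}_{ij})$, an element of $\X=\{0,1\}^L$. Write $Q=2^L$, and let $0$ denote the pattern with no edges.

\begin{defin}[Dependent ML-ScBM]
The parameters are surjective label maps $g^s:[n]\to[K_s]$ and $g^r:[n]\to[K_r]$, and probability distributions $P_{kl}$ on $\X$ for $k\in[K_s]$ and $l\in[K_r]$. The patterns of different cells are independent, and $X_{ij}\sim P_{g^s(i),g^r(j)}$.
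\end{defin}

Each layer on its own is a stochastic co-block model. The ML-ScBM is the case in which every $P_{kl}$ is a product measure.

\subsection{Problem statement}
We observe one network and wish to find $(K_s,K_r)$. The labels and the distributions are unknown, and every parameter may depend on $n$. \emph{Exact recovery} means finding both partitions as well. Estimators may be randomized.

\subsection{Technical assumptions}
\begin{assum}[Sizes]\label{as:size}
Sender communities have at least $m_s$ nodes, and receiver communities have at least $m_r$ nodes.
\end{assum}
\begin{assum}[Separation]\label{as:sep}
For all $k\ne k'$ there is $l$ with $\TV(P_{kl},P_{k'l})\ge\varepsilon$. For all $l\ne l'$ there is $k$ with $\TV(P_{kl},P_{kl'})\ge\varepsilon$.
\end{assum}
\begin{assum}[Sparsity]\label{as:sparse}
$P_{kl}(0)\ge1-\rho$ for all $k,l$.
\end{assum}

Condition (A1) of \cite{Qing} implies Assumption \ref{as:sep}. Assumption \ref{as:sparse} is vacuous when $\rho=1$. For $0<\varepsilon\le\rho\le1$, let $\Theta(m_s,m_r,\varepsilon,\rho)$, or simply $\Theta$, be the class of models satisfying all three. Put
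\[
m=\min(m_s,m_r),\qquad M=\max(m_s,m_r),\qquad N=m_sm_r,\qquad q=Q/N.
\]
Balanced communities correspond to $m\asymp n/K_{\max}$ and $M\asymp n/K_{\min}$, where $K_{\min}=\min(K_s,K_r)$. Our rates are expressed through
\begin{equation}\label{eq:rate}
r(\lambda)=\rho\lambda+(\rho+q)\sqrt{\lambda\min(\rho,q)}.
\end{equation}
The first term is the usual rate for known distributions. The second is the price of not knowing them.

The letters $C$ and $c$ denote large and small positive constants. They are absolute unless stated otherwise and may change between occurrences. We always take $n$ large.

\section{A pattern-based goodness-of-fit test}\label{sec:test}
\subsection{Oracle test statistic}
For two distributions $P,P'$ on $\X$, put $d_x=P(x)-P'(x)$ and $s_x=P(x)+P'(x)$. A \emph{score} is a function $\phi:\X\to[-1,1]$. Its signal and noise are
\[
\Gamma(\phi)=\sum_xd_x\phi(x),\qquad V(\phi)=\sum_xs_x\phi(x)^2.
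\]
Let $\I$ be a collection of $h$ disjoint ordered pairs of cells. For $e=(a,a')\in\I$ set $D_e=\phi(X_a)-\phi(X_{a'})$. With the convention $0/0=0$, define
\[
Z(\phi,\I)=\frac{\sum_{e\in\I}D_e}{(\sum_{e\in\I}D_e^2)^{1/2}}.
\]

\begin{lem}[Behavior for a fixed score]\label{lem:Z}
Let $t\ge1$.
\begin{enumerate}
\item[(a)] If the two cells of each pair have the same law, then $\PP(Z\ge8\sqrt t)\le e^{-32t}$.
\item[(b)] If the cells of each pair have laws $P$ and $P'$, and $\Gamma(\phi)\ge C\big(t/h+\sqrt{V(\phi)t/h}\big)$, then $\PP(Z<8\sqrt t)\le e^{-6t}$.
\end{enumerate}
\end{lem}

Part (a) is the classical bound for self-normalized symmetric sums \cite{Efron}. It holds for every form of dependence among the layers and every sparsity level. An oracle would use the score $\phi(x)=d_x/s_x$.

\subsection{Practical test statistic and its theoretical guarantees}
Mark each cell as a \emph{training} cell or a \emph{test} cell by an independent fair coin. For disjoint node sets $S,S'$ and a node set $T$, we learn a score $\hat\phi_{S,S',T}$ as follows. Let $N_0$ be the smaller of the numbers of training cells in $S\times T$ and in $S'\times T$. Draw two independent Poisson variables with mean $N_0/2$. If either exceeds $N_0$, the score is zero. Otherwise read that many training cells from the respective rectangles, in lexicographic order. If pattern $x$ occurs $U_x$ and $U'_x$ times in the two samples, set
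\[
\hat\phi_{S,S',T}(x)=\frac{U_x-U'_x}{U_x+U'_x}.
\]
When $q$ is large, most patterns may never be seen, so this need not approximate the oracle score. Its quality is governed by
\[
\Gamma_\nu(P,P')=\sum_x\frac{d_x^2}{s_x+1/\nu},\qquad V_\nu(P,P')=\sum_x\min(s_x,1/\nu).
\]
Both are at most $2$. The first increases with the sample size $\nu$ and the second decreases.

\begin{lem}[Quality of the learned score]\label{lem:score}
Suppose that the cells of $S\times T$ have law $P$, those of $S'\times T$ have law $P'$, and $|T|\ge2$. Let $\nu\le|T|\min(|S|,|S'|)$ satisfy $\nu\Gamma_\nu\ge C\log^2n$. With probability $1-O(n^{-6})$, the score $\hat\phi=\hat\phi_{S,S',T}$ satisfies
\[
\Gamma(\hat\phi)\ge c\,\Gamma_\nu,\qquad V(\hat\phi)\le C\big(\Gamma(\hat\phi)+V_\nu\big).
\]
\end{lem}

On this event, the hypothesis of Lemma \ref{lem:Z}(b) holds whenever $t/h\le8\lambda$ and
\begin{equation}\label{eq:cond}
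\Gamma_\nu(P,P')\ge C\Big(\lambda+\sqrt{\lambda V_\nu(P,P')}\Big).
\end{equation}

For disjoint node sets $I,I'$ of equal size, match their elements in increasing order. Let $\I(I,I',T)$ consist of the pairs $((i,j),(i',j))$ such that $i$ is matched to $i'$, $j\in T$, and both cells are test cells. The goodness-of-fit statistic of a candidate sender labeling $g$ is
\[
\hat T_n(g)=n^{-1/2}\max Z\big(\hat\phi_{S,S',T},\I(I,I',T)\big).
\]
The maximum is over all $S,S',T$ and all $I,I'$ such that $I\cup I'$ lies in one class of $g$. Let $\tilde K_s$ be the smallest number of classes in a labeling with $\hat T_n(g)<8$. Define $\tilde K_r$ by transposing the network.

\begin{thm}[Behavior of $\hat T_n$ and consistency]\label{thm:gof}\leavevmode
\begin{enumerate}
\item[(a)] In every dependent ML-ScBM, $\PP(\hat T_n(g^s)\ge8)\le e^{-n}$.
\item[(b)] Let $m\ge c_0n$ for a fixed $c_0>0$, and let $\varepsilon^2\ge C(c_0)\,r(1/n)$. Uniformly over $\Theta$, with probability $1-O(n^{-6})$, every labeling with fewer than $K_s$ classes has $\hat T_n\ge8$, and $(\tilde K_s,\tilde K_r)=(K_s,K_r)$.
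\end{enumerate}
\end{thm}

\section{Algorithms for asymmetric community numbers selection}\label{sec:alg}
\subsection{The largest certified labeling and its estimation consistency}
When there are many communities, an underfitted labeling need not merge two of them. It can scatter one community over all the others, leaving little evidence in any single class. We therefore reverse the search and ask how many classes the data can justify.

A \emph{labeling} now means a pair of partitions of $[n]$, with $k_s$ sender classes and $k_r$ receiver classes. It is \emph{certified on the sender side} if, for all distinct sender classes $S,S'$ and all $i\in S$ and $i'\in S'$, some receiver class $T$ satisfies
\begin{equation}\label{eq:cert}
Z\big(\hat\phi_{S,S',T},\I(\{i\},\{i'\},T)\big)\ge8\sqrt{\log n}.
\end{equation}
Certification on the receiver side is defined by transposition. The labeling with $k_s=k_r=1$ is always certified on both sides.

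\begin{algorithm}[H]
\caption{Largest certified labeling}\label{alg:cert}
\begin{algorithmic}[1]
\State Draw the marks, and draw the Poisson variables of each score once.
\State Among the labelings certified on both sides, choose one that maximizes $k_s+k_r$.
\State \Return this labeling and $(\hat K_s,\hat K_r)=(k_s,k_r)$.
\end{algorithmic}
\end{algorithm}

Let $n^s_k$ and $n^r_l$ be the true community sizes.

\begin{thm}[Consistency of Algorithm \ref{alg:cert}]\label{thm:cert}
Each conclusion below holds with probability $1-O(n^{-3})$.
\begin{enumerate}
\item[(a)] In every dependent ML-ScBM, either the output is the true labeling or $\hat K_s+\hat K_r<K_s+K_r$.
\item[(b)] Suppose that all communities have at least $\log n$ nodes. Suppose that for all $k\ne k'$ there is $l$ such that $(P_{kl},P_{k'l})$ satisfies \eqref{eq:cond} with
\[
\nu=n^r_l\min(n^s_k,n^s_{k'}),\qquad\lambda=\log n/n^r_l,
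\]
and that the transposed condition holds. Then the output is the true labeling.
\item[(c)] If the model is in $\Theta$ and $\varepsilon^2\ge C\,r(\log n/m)$, then the output is the true labeling.
\end{enumerate}
\end{thm}

\begin{rem}[Interpretation of conditions]
Part (b) does not involve $L$. The algorithm adapts to the patterns that actually carry mass.

Part (c) also applies under the separation condition of \cite{Qing}. Keep one uniformly chosen layer in each cell, independently across cells. This produces a model with $Q=2$ whose edge probabilities are the layer averages. If these averages are separated by a constant and the communities are balanced, then $K_{\max}\log n=o(n)$ suffices, for any $L$ and any dependence. No clustering routine is assumed. The price is computational, since both $\hat T_n$ and Algorithm \ref{alg:cert} involve exhaustive searches.
\end{rem}

\subsection{A polynomial-time variant}
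The next algorithm compares two senders by counting the receivers to which they send the same pattern, with rare patterns weighted more heavily. Deleting the diagonal of the resulting Gram matrix follows \cite{LL,SGCY}. We use the polynomial-time $7$-approximation for Euclidean $k$-means provided by \cite{ANSW}. Below, $\|\cdot\|$ is the spectral norm.

\begin{algorithm}[H]
\caption{Spectral counting of senders (transpose to count receivers)}\label{alg:poly}
\begin{algorithmic}[1]
\State Put each node in one of $I_1,I_2,I_3$, independently and uniformly.
\State Set $\tau=\log n/(n\sqrt Q)$ and $\xi=n\sqrt Q\log^2n$.
\State Let $\hat p$ be the empirical law of the patterns in $I_1\times I_2$, and put $w(x)=1/(\hat p(x)+\tau)$.
\State For $i,i'\in I_1$, set $G_{ii'}=\one\{i\ne i'\}\sum_{j\in I_3}w(X_{ij})\one\{X_{ij}=X_{i'j}\}$.
\State Let $B$ be the square root of the positive part of $G+\xi I$.
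\For{$k=1,2,\dots$}
\State Run approximate $k$-means on the rows of the best rank-$k$ approximation $B_k$ of $B$.
\State Let $\Pi_k$ be the projection that averages within the resulting classes.
\State \textbf{if} $\|(I-\Pi_k)B\|^2\le16k\xi$ \textbf{then return} $k$
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{thm}[Consistency of Algorithm \ref{alg:poly}]\label{thm:poly}
Let $m\ge c_0n$ for a fixed $c_0>0$, and suppose that
\[
\varepsilon^2\ge C(c_0)\,\rho\,2^{L/2}\,\frac{\log^2n}{n}.
\]
Then Algorithm \ref{alg:poly} and its transpose return $K_s$ and $K_r$ with probability $1-o(1)$, uniformly over $\Theta$.
\end{thm}

\section{Lower bounds and the number of layers}\label{sec:lower}
\subsection{Information-theoretic limits}
\begin{thm}[Minimax lower bounds]\label{thm:lower}
For every $\delta\in(0,1)$ there is $c=c(\delta)>0$ such that the following holds for large $n$. Let $L\ge2$ and $m\ge\log n$. Let $K_s,K_r\ge2$ satisfy $(K_s+2)m_s\le n$, $(K_r+2)m_r\le n$ and $K_{\max}\le Q^{K_{\min}}$.
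\begin{enumerate}
\item[(a)] Suppose that
\[
\varepsilon^2\le c\min\Big\{\rho^2,\ \frac{\rho}{\sqrt N}+(\rho+q)\sqrt{\frac{\min(\rho,q)}m}\Big\}.
\]
Consider testing the models in $\Theta$ with exactly $(K_s,K_r)$ communities against those with more communities in total. For every test, the two worst-case error probabilities sum to at least $1-\delta$.
\item[(b)] Suppose that $\varepsilon^2\le c\min\{\rho^2,r(\log M/m)\}$. For every estimator, even one that is given both counts, there is a model in $\Theta$ under which exact recovery has probability at most $\delta$.
\end{enumerate}
\end{thm}

\begin{rem}[Tightness]
The conditions on $K_s$ and $K_r$ only ensure that the models in the proof exist. When $m\asymp n$, part (a) matches Theorem \ref{thm:gof} up to constants. When $\log M\asymp\log n$, part (b) matches Theorem \ref{thm:cert}(c) up to constants. For counting many communities, part (a) is within a factor $\log n$ of Theorem \ref{thm:cert}(c) whenever $m_s\asymp m_r$ or $Q\ge M$. In each case the cap $c\rho^2$ reflects the constraint $\varepsilon\le\rho$.
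\end{rem}

We can now answer the question in the title. Let $H$ be the binary entropy in bits. Let $\Theta_p$ consist of the models in $\Theta(m_s,m_r,\varepsilon,1)$ in which the expected number of edges in each cell is at most $pL$.

\begin{thm}[The largest number of layers]\label{thm:layers}
Fix $\varepsilon,\gamma\in(0,1)$ and $p\in(0,1]$, and let $n^\gamma\le m\le M\le n/4$. Define
\[
L^*=\frac{\log_2(Mm^{3/2})}{H(\min\{p/\varepsilon,1/2\})}.
\]
\begin{enumerate}
\item[(a)] If $L\le(1-\gamma)L^*$, Algorithm \ref{alg:cert} finds both counts and all labels with probability $1-o(1)$, uniformly over $\Theta_p$.
\item[(b)] If $L\ge(1+\gamma)L^*$, every estimator of $(K_s,K_r)$ has worst-case error probability at least $1/2-o(1)$ over $\Theta_p$.
\item[(c)] Let $p=1$ and $m\ge c_0n$. Then $(\tilde K_s,\tilde K_r)$ is uniformly consistent if $L\le\frac52\log_2n-C(c_0,\varepsilon)$. The conclusion of (b) holds if $L-\frac52\log_2n\to\infty$.
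\end{enumerate}
\end{thm}

For balanced communities, $Mm^{3/2}\asymp n^{5/2}/(K_{\min}K_{\max}^{3/2})$. Observing an extra layer of a given network never loses information. The limit arises because each layer adds ways in which two communities can differ.

\begin{rem}[Proof intuition for the exponent $5/2$]
When $Q\gg n^2$, the evidence consists of pairs of cells whose patterns coincide. About $n^4/Q$ such pairs come from the patterns on which two communities differ. About $n^2$ decoy patterns, each of probability about $n^{-2}$, can add $n^2$ pairs that carry no signal. Frequencies do not reveal which pairs are which. We are left with $n^2$ comparisons between senders, each with bias $n^2/Q$. Detecting a hidden split of $n$ senders then requires $n^2(n^2/Q)^2\gtrsim n$.
\end{rem}

\subsection{Computational limits}
In the noisy $k$-XOR problem, $z$ is uniform on $\{\pm1\}^v$ and we observe $h$ independent clauses. A clause is a uniform tuple $(a_1,\dots,a_k)\in[v]^k$ together with a sign. In the planted case the sign has conditional mean $\beta z_{a_1}\cdots z_{a_k}$. In the null case it is a fair coin.

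\begin{conj}[Noisy XOR]\label{conj}
Fix $k\ge3$ and $\eta>0$. Suppose that $0<\beta\le1-\eta$, that $h$ is polynomial in $v$, and that $h\beta^2\le v^{k/2-1}$. Then no family of polynomial-size randomized circuits distinguishes the two cases with error tending to zero along a subsequence.
\end{conj}

For constant $\beta$ this is a form of the standard sparse parity assumption, which goes back to \cite{Feige,Alek}. Only that case is needed below when $\varepsilon/\rho$ is constant.

\begin{thm}[Hardness]\label{thm:hard}
Assume Conjecture \ref{conj} and fix $\eta>0$. Let $2\le L\le n^{O(1)}$, $\varepsilon\le(1-\eta)\rho$ and $\varepsilon^2\le n^{-\eta}\rho\,2^{L/2}/n$. Then no polynomial-time estimator of $(K_s,K_r)$ is uniformly consistent over $\Theta(n/3,n/3,\varepsilon,\rho)$.
\end{thm}

For fixed $\varepsilon<\rho=1$, Theorems \ref{thm:poly} and \ref{thm:hard} place the polynomial-time limit at $(2+o(1))\log_2n$ layers.

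\section{Conclusion}\label{sec:conc}
Communities can be counted without any model for the dependence between layers, up to an explicit logarithmic number of layers. Beyond that number, some structural assumption is necessary, such as separation of the marginal edge probabilities or concentration on few patterns. The polynomial-time limit for a growing number of communities remains open. So does the counting rate when $m_s$ and $m_r$ have different orders and $Q<M$. Degree heterogeneity and dependence between different cells are natural next steps.

\appendix
\section{Behaviors of the test statistics}
We use three standard facts.
\begin{enumerate}
\item[(F1)] If $Y$ is a sum of independent variables in $[0,b]$, then $\E Y/2-Cbt\le Y\le2\E Y+Cbt$ with probability at least $1-2e^{-t}$. This follows from Bernstein's inequality.
\item[(F2)] If $\E e^{\theta Y}\le e^{\theta^2v/2}$ for all $\theta$, then $\E e^{xY^2}\le(1-2xv)^{-1/2}$ for $0\le x<1/(2v)$. We call $v$ a variance proxy for $Y$.
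\item[(F3)] Let $W_j$ be independent, centered, symmetric matrices of dimension at most $n$ with $\|W_j\|\le b$, and let $v=\|\sum_j\E W_j^2\|$. Then $\|\sum_jW_j\|\le C(\sqrt{v\log n}+b\log n)$ with probability at least $1-n^{-3}$ \cite{Tropp}.
\end{enumerate}

\subsection{Proof of Lemma \ref{lem:Z}}
In (a), the $D_e$ are independent and symmetric. Given their absolute values, $Z$ is a sum of independent fair signs whose squared coefficients sum to at most one. Hoeffding's inequality gives the bound.

In (b), we have $\E D_e=\Gamma(\phi)$, $\E D_e^2\le2V(\phi)$ and $|D_e|\le2$. By Bernstein's inequality and (F1), with probability at least $1-e^{-6t}$,
\[
\sum_eD_e\ge h\Gamma(\phi)-C\big(\sqrt{hV(\phi)t}+t\big),\qquad\sum_eD_e^2\le4hV(\phi)+Ct.
\]
These imply $Z\ge8\sqrt t$ when the constant in the hypothesis is large enough. \qed

\subsection{Proof of Lemma \ref{lem:score}}
Put $t=\log n$.

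\medskip\noindent\textbf{Step 1: Independent counts.}
Since $\Gamma_\nu\le2$, the hypothesis gives $\nu\ge Ct^2$. Each rectangle has at least $\nu/2$ cells. With probability $1-O(n^{-6})$, we therefore have $N_0\ge\nu/8$ and neither Poisson variable exceeds $N_0$. Condition on such marks and put $\nu'=N_0/2$. Up to an event of probability $O(n^{-6})$, the counts $U_x,U'_x$ can be coupled with independent Poisson variables of means $\nu'P(x),\nu'P'(x)$. As $\nu'\ge\nu/16$, we have $\Gamma_{\nu'}\ge\Gamma_\nu/16$ and $V_{\nu'}\le16V_\nu$. So we may rename $\nu'$ as $\nu$ and work with these Poisson variables. Note that $\nu\le n^2$.

\medskip\noindent\textbf{Step 2: Total counts.}
Let $N_x=U_x+U'_x$ and $b=64t/\nu$, and define
\[
A=\sum_{x:N_x\ge1}\frac{d_x^2}{s_x},\qquad W=\sum_{x:N_x\ge1}\frac{s_x}{N_x}.
\]
At most $2/b\le n^2$ patterns have $s_x>b$. For each of them, $\PP(N_x<\nu s_x/2)\le e^{-\nu s_x/8}\le n^{-8}$. Assume that none of these events occurs. Then $s_x/N_x\le b$ whenever $N_x\ge1$. Moreover, each pattern with $s_x>b$ contributes $d_x^2/s_x$ to $A$ and at most $2/\nu$ to $W$.

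The other patterns contribute independent terms in $[0,b]$ to each sum. Their means are controlled by
\[
\PP(N_x\ge1)\ge\frac{\nu s_x}{1+\nu s_x},\qquad\E\frac{\one\{N_x\ge1\}}{N_x}\le\min\Big(1,\frac2{\nu s_x}\Big).
\]
By (F1), with probability $1-O(n^{-6})$,
\[
A\ge\Gamma_\nu/2-Cbt,\qquad W\le4V_\nu+Cbt.
\]

\medskip\noindent\textbf{Step 3: Signs.}
Condition on all $N_x$. The values $\hat\phi(x)$ are independent. If $N_x\ge1$, then $\hat\phi(x)$ is the average of $N_x$ independent signs with mean $d_x/s_x$. Hence $Y_x=\sqrt{N_x}(\hat\phi(x)-d_x/s_x)$ has variance proxy $1$. The sums below run over these $x$.

The difference $\Gamma(\hat\phi)-A=\sum_xd_xY_x/\sqrt{N_x}$ has variance proxy $\sum_xd_x^2/N_x\le bA$. With probability at least $1-n^{-6}$,
\[
\Gamma(\hat\phi)\ge A-\sqrt{12bAt}\ge A/2-6bt.
\]
Next put $a_x=s_x/(bN_x)\le1$. By (F2) and Jensen's inequality, $\E e^{a_xY_x^2/4}\le2^{a_x/2}$. Markov's inequality gives $\sum_xs_xY_x^2/N_x\le2W+24bt$ with probability at least $1-n^{-6}$. In that case
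\[
V(\hat\phi)\le2A+4W+48bt.
\]
By hypothesis, $bt$ is at most a small constant times $\Gamma_\nu$. Thus $A\ge\Gamma_\nu/4$, $\Gamma(\hat\phi)\ge A/4$ and $V(\hat\phi)\le C(A+V_\nu)$. \qed

\subsection{From total variation to condition \eqref{eq:cond}}
\begin{lem}\label{lem:tv}
Let $P(0),P'(0)\ge1-\rho$ and $\TV(P,P')\ge\varepsilon$. Let $\nu\ge N$ and $\lambda\ge1/N$. If $\varepsilon^2\ge Cr(\lambda)$ with $C$ large enough, then $\rho\ge C\lambda$ and \eqref{eq:cond} holds.
\end{lem}
\begin{proof}
The first claim follows from $\rho^2\ge\varepsilon^2\ge C\rho\lambda$. Since $\sum_xd_x=0$, we have $\sum_{x\ne0}|d_x|\ge\varepsilon$. The Cauchy--Schwarz inequality gives $\Gamma_\nu\ge\varepsilon^2/(2\rho+q)$. Also $V_\nu\le\min(q,2\rho+1/N)\le3\min(\rho,q)$. Finally, $q\lambda\le\rho\lambda$ if $q\le\rho$, and $q\lambda\le q\sqrt{\lambda\rho}$ otherwise. Hence $(2\rho+q)(\lambda+\sqrt{\lambda V_\nu})=O(r(\lambda))$.
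\end{proof}

\subsection{Proof of Theorem \ref{thm:gof}}
Let $\mathcal F$ be generated by the marks, the training patterns and the Poisson variables. Given $\mathcal F$, all scores and all collections $\I$ are fixed, while the test cells keep their original joint law.

(a) There are at most $32^n$ choices of $(S,S',T,I,I')$. Under the true labels, Lemma \ref{lem:Z}(a) applies to each with $t=n$. The union bound is $32^ne^{-32n}\le e^{-n}$.

(b) There are at most $1/c_0$ communities on each side. Put $a=\lceil c_0^2n\rceil$ and $\lambda=1/(c_0^3n)$. For each ordered pair $S,S'$ of distinct true sender communities, fix a receiver community $T$ given by Assumption \ref{as:sep}. Lemma \ref{lem:tv} gives \eqref{eq:cond} with $\nu=N$. In particular $N\Gamma_N\ge n$, so the conclusion of Lemma \ref{lem:score} holds for all these triples with probability $1-O(n^{-6})$.

Consider the at most $4^n$ choices of $I\subseteq S$ and $I'\subseteq S'$ of size $a$. For each, $h=|\I(I,I',T)|$ is binomial, with at least $a(|T|-2)$ trials and success probability $1/4$. So $h\ge c_0^3n^2/8$ for all choices, except with exponentially small probability. Then $n/h\le8\lambda$. By Lemma \ref{lem:Z}(b) with $t=n$, all the corresponding statistics are at least $8\sqrt n$, except with probability $O(4^ne^{-6n})$.

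Now let $g$ have fewer than $K_s$ classes. Each true sender community has at least $a$ nodes in some class of $g$. By the pigeonhole principle, two communities have this property for the same class. Hence $\hat T_n(g)\ge8$. Together with (a), this gives $\tilde K_s=K_s$. The receiver side is symmetric. \qed

\section{Proofs for the selection algorithms}
\subsection{Proof of Theorem \ref{thm:cert}}
\noindent\textbf{Part (a).}
It suffices to show that no false labeling with $k_s+k_r\ge K_s+K_r$ is certified. Fix such a labeling $g$. On either side, call two nodes a \emph{split pair} if they share a true community but lie in different classes of $g$. Choose a maximal family of disjoint split pairs on each side, and let $u$ be the total number of pairs chosen. If $u=0$, then $g$ coarsens the truth on both sides, and the bound on $k_s+k_r$ forces it to be the truth. So $u\ge1$.

We first count the labelings with a given $u$. By maximality, the unpaired nodes of each true community lie in a single class of $g$. We can therefore obtain $g$ from the truth in two stages. First merge the communities whose unpaired nodes share a class of $g$, using $v$ merges in all. Then treat the $2u$ paired nodes one at a time. Move each to the class of an unpaired or already treated node from its own class of $g$, or to a new class if there is no such node.

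A merge removes one class and a move adds at most one. Hence
\[
K_s+K_r\le k_s+k_r\le K_s+K_r-v+2u,
\]
so $v\le2u$. Each operation is specified by its side, its type and two nodes. Padding with trivial merges, we find at most $(4n^2)^{4u}\le n^{12u}$ labelings.

One side, say the sender side, has at least $u/2$ chosen pairs. If $g$ is certified, each of them satisfies \eqref{eq:cert} for one of at most $n$ receiver classes. Given $\mathcal F$, this has probability at most $n\cdot n^{-32}$ by Lemma \ref{lem:Z}(a). The lemma applies whether or not the receiver classes are correct, because it compares cells in the same column. Different pairs use disjoint rows, so these events are conditionally independent. The probability that some such $g$ is certified is at most
\[
\sum_{u\ge1}n^{12u}n^{-31u/2}=O(n^{-3}).
\]

\medskip\noindent\textbf{Part (b).}
By (a), it suffices to show that the truth is certified. Let $S,S',T$ be the communities $k,k',l$ in the hypothesis. Condition \eqref{eq:cond} implies $|T|\ge C\log n$ and $\nu\Gamma_\nu\ge C\log^2n$, so Lemma \ref{lem:score} applies. For $i\in S$ and $i'\in S'$, a Chernoff bound gives $|\I(\{i\},\{i'\},T)|\ge|T|/8$ with probability at least $1-n^{-6}$. Lemma \ref{lem:Z}(b) with $t=\log n$ then yields \eqref{eq:cert}, with total failure probability $O(n^{-6})$. Take a union bound over the at most $n^2$ node pairs on each side.

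\medskip\noindent\textbf{Part (c).}
The hypothesis forces $m\ge\log n$. Apply Lemma \ref{lem:tv} with $\lambda=\log n/m$, and then part (b). \qed

\subsection{Proof of Theorem \ref{thm:poly}}
Constants here may depend on $c_0$, and every event used has probability $1-o(1)$. The hypothesis and $\varepsilon\le\rho$ give $\sqrt Q\log^2n/n\le\rho$. Hence $Q\le n^2$, $Q\tau\le\rho$ and $\tau\ge\log^3n/n^2$.

\medskip\noindent\textbf{Step 1: The weights.}
Every community has at least $c_0n/4$ nodes in each of $I_1,I_2,I_3$. Given these sets, $\bar p=\E\hat p$ is a mixture in which every $P_{kl}$ has weight at least $c$. By (F1) and a union bound, $\hat p(x)+\tau$ is within a factor $2$ of $\bar p(x)+\tau$ for all $x$. Condition on such weights. They are independent of the cells in $I_1\times I_3$ and satisfy
\begin{equation}\label{eq:w}
w(x)P_{kl}(x)\le C,\qquad w(x)\le1/\tau,\qquad\sum_{x\ne0}\frac1{w(x)}\le4\rho.
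\end{equation}

\medskip\noindent\textbf{Step 2: The Gram matrix.}
Let $y_{ij}\in\mathbb R^{\X}$ have entry $\sqrt{w(X_{ij})}$ in position $X_{ij}$ and zeros elsewhere. By \eqref{eq:w}, $\E y_{ij}y_{ij}^\top\preceq CI$, $\|\E y_{ij}\|^2\le C$ and $|\langle y_{ij},\E y_{ij}\rangle|\le C$. For $j\in I_3$, let $Y_j$ have rows $y_{ij}$, $i\in I_1$. Let $Y$ be the horizontal concatenation of the $Y_j$. Write $\bar Y=\E Y$, $E=Y-\bar Y$ and $E_j=Y_j-\E Y_j$.

The matrix $G$ is the off-diagonal part of $YY^\top$. If $W_j$ is the off-diagonal part of $E_jE_j^\top$, then
\[
G=\bar Y\bar Y^\top+\bar YE^\top+E\bar Y^\top+\sum_jW_j+\Delta,
\]
where $\Delta$ is diagonal and $\|\Delta\|\le Cn$.

The $W_j$ are independent and centered. Since the rows of $E_j$ are independent and centered, $\E W_j^2$ is diagonal. Its entries are $\sum_{i'\ne i}\operatorname{tr}(\operatorname{Cov}(y_{ij})\operatorname{Cov}(y_{i'j}))\le CnQ$. Let $n_j(x)$ count the occurrences of $x$ in $I_1\times\{j\}$. Then
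\[
\|W_j\|\le\|E_j\|^2\le2\max_xw(x)n_j(x)+Cn.
\]
This is always at most $Cn^3$. By (F1) and \eqref{eq:w}, it is at most $C(n+\log n/\tau)\le Cn\sqrt Q$ outside an event of probability $n^{-10}$. Set $W_j$ to zero on that event and recenter it. The recentering changes the sum by $o(1)$, and the variance bound is preserved. Now (F3) gives $\|\sum_jW_j\|\le Cn\sqrt Q\log n=o(\xi)$.

Let $\Lambda$ project onto the row space of $\bar Y$, which has dimension at most $K_s$. Then $\E\|E\Lambda\|_F^2\le Cn$, so $\|E\Lambda\|^2\le n\log n$ by Markov's inequality. For every vector $f$,
\[
2|f^\top\bar YE^\top f|\le\tfrac12\|\bar Y^\top f\|^2+2\|E\Lambda\|^2\|f\|^2.
\]
Combining these bounds,
\begin{equation}\label{eq:sandwich}
\tfrac12\bar Y\bar Y^\top\preceq G+\xi I=B^2\preceq2\bar Y\bar Y^\top+2\xi I.
\end{equation}

\medskip\noindent\textbf{Step 3: The true count is accepted.}
Let $k=K_s$, and let $\Pi$ average within the true sender communities. Since $(I-\Pi)\bar Y=0$, \eqref{eq:sandwich} gives $\|(I-\Pi)B\|^2\le2\xi$. As $\Pi B$ has rank at most $k$, also $\|B-B_k\|^2\le2\xi$. The true partition has $k$-means cost $\|(I-\Pi)B_k\|_F^2\le2k\xi$. Using $B^2=B_k^2+(B-B_k)^2$, we obtain $\|(I-\Pi_k)B\|^2\le14k\xi+2\xi\le16k\xi$.

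\medskip\noindent\textbf{Step 4: Smaller counts are rejected.}
If $k<K_s$, some class contains sets $S,S'$ of equal size at least $cn$ from two different communities. The unit vector $f$ proportional to $\one_S-\one_{S'}$ satisfies $\Pi_kf=0$. In at least $cn$ columns, the laws of the two communities are at distance at least $\varepsilon$. In these columns, \eqref{eq:w} and the Cauchy--Schwarz inequality give $\sum_xw(x)d_x^2\ge\varepsilon^2/(4\rho)$. By \eqref{eq:sandwich} and the hypothesis,
\[
\|(I-\Pi_k)B\|^2\ge\tfrac12\|\bar Y^\top f\|^2\ge cn^2\varepsilon^2/\rho>16k\xi.
\]
So the algorithm returns $K_s$. \qed

\section{Proofs of the lower bounds}
In the proofs of Theorems \ref{thm:lower} and \ref{thm:layers} we assume, by transposition, that $m_s=M$ and $m_r=m$.

\subsection{A Poisson experiment}
Take $2J$ nonzero patterns and name them $(u,\pm)$, $u\in[J]$. Let $R\in\{2M,2M+1\}$ and $N'=16mR$. Independently for each $u$, choose a weight $w_u$ and a bias $b_u$ as follows.
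\begin{itemize}
\item With probability $\alpha$, $u$ is a \emph{decoy}: $w_u=1/N'$ and $b_u=0$.
\item Otherwise $u$ is \emph{active}: $w_u=\mu/N'$, and $b_u=\pm\beta$ with a fair sign.
\end{itemize}
Fix $\bar w\in(0,1)$ and $\sigma\in\{-1,0,1\}^R$. In row $i\in[R]$, pattern $(u,\pm)$ has intensity $w_u(1\pm\sigma_ib_u)/2$, and pattern $0$ has intensity $1-\bar w$. For every row and pattern we observe an independent Poisson count whose mean is $16m$ times the intensity.

Let $\mathbf P_\sigma$ be the law of the counts, averaged over weights and biases. The counts of $0$ carry no information, and the rest of $\mathbf P_\sigma$ is a product over $u$. We use two designs:
\begin{align*}
\text{plain:}&\quad\alpha=0,\quad\beta\le1/2,&\kappa&=J\mu^2\beta^4/R;\\
\text{masked:}&\quad0<\alpha<1,\quad\beta=1,\quad\mu\le1,&\kappa&=J\mu^4/(\alpha R).
\end{align*}

\begin{lem}\label{lem:poisson}
The following hold in both designs.
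\begin{enumerate}
\item[(a)] Let $R=2M$, let $\sigma$ be uniform over the vectors in $\{\pm1\}^R$ with sum zero, and let $\kappa<1/12$. Then $1+\chi^2(\E_\sigma\mathbf P_\sigma\|\mathbf P_0)\le(1-12\kappa)^{-1/2}$.
\item[(b)] If $\sigma,\sigma'\in\{\pm1\}^R$ differ in one coordinate, then $\KL(\mathbf P_{\sigma'}\|\mathbf P_\sigma)\le C\kappa$. In the plain design this divergence is also at most $CJ\mu\beta^2/R$.
\end{enumerate}
\end{lem}

\begin{proof}
(a) Let $p_x$ be the Poisson mass function with mean $x$. The total count $k$ of a pair $u$ has law $f=\alpha p_1+(1-\alpha)p_\mu$, whatever $\sigma$ is. List its occurrences in random order as $(i_1,y_1),\dots,(i_k,y_k)$, recording the row and the sign. Under $\mathbf P_0$ and given $k$, these are independent and uniform. The likelihood ratio of $\mathbf P_\sigma$ to $\mathbf P_0$ for this pair is $1+\pi(k)(\Psi_\sigma-1)$, where
\[
\pi(k)=\frac{(1-\alpha)p_\mu(k)}{f(k)},\qquad\Psi_\sigma=\frac12\sum_{b=\pm\beta}\prod_{e=1}^k(1+b\sigma_{i_e}y_e).
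\]
Let $\sigma'$ be an independent copy of $\sigma$, and put $\omega=\langle\sigma,\sigma'\rangle/R$. We have $\E_0[\Psi_\sigma\mid k]=1$ and $\E_0[\Psi_\sigma\Psi_{\sigma'}\mid k]=1+F(k)$, where
\[
F(k)=\tfrac12\big((1+\beta^2\omega)^k+(1-\beta^2\omega)^k\big)-1\ge0.
\]
Therefore
\[
1+\chi^2=\E_{\sigma,\sigma'}\Big(1+\sum_kf(k)\pi(k)^2F(k)\Big)^J.
\]
In the plain design, the expression in parentheses equals $\cosh(\mu\beta^2\omega)\le\exp(\mu^2\beta^4\omega^2/2)$. In the masked design, the sum is at most
\[
\frac1\alpha\sum_k\frac{p_\mu(k)^2}{p_1(k)}F(k)=\frac{e^{(1-\mu)^2}}\alpha\big(\cosh(\mu^2\omega)-1\big)\le\frac{3\mu^4\omega^2}\alpha.
\]
In both cases $1+\chi^2\le\E\exp(3\kappa\langle\sigma,\sigma'\rangle^2/R)$. The inner product is twice a sum of $R/2$ signs drawn without replacement from a balanced population. It has variance proxy $2R$ by \cite[Theorem 4]{Hoeff}, and (F2) gives the claim.

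(b) Fix $u$ and a set of $xR$ rows, where $0<x\le1$. Under $\mathbf P_\sigma$, the numbers of occurrences whose sign agrees and disagrees with $\sigma_i$ are sufficient for $(w_u,b_u)$. Write $F^x_+$, $F^x_-$ and $F^x_\circ$ for their joint law when $b_u=\beta$, when $b_u=-\beta$, and when $u$ is a decoy. These are products of two Poisson laws. The means are $x\mu(1+\beta)/2$ and $x\mu(1-\beta)/2$ for $F^x_+$, the same in reverse order for $F^x_-$, and $x/2$ twice for $F^x_\circ$. Abbreviate $F=F^{1/R}$ and $\bar F=F^{1-1/R}$.

The $R-1$ rows on which $\sigma$ and $\sigma'$ agree have the same law in both models. Given these rows, let $\pi_+,\pi_-,\pi_\circ$ be the posterior probabilities of the three states of $u$, and put $\zeta=\pi_+-\pi_-$. The remaining row has conditional law
\[
\mathcal G=\pi_\circ F_\circ+\pi_+F_++\pi_-F_-\quad\text{under }\sigma,\qquad
\mathcal G'=\pi_\circ F_\circ+\pi_+F_-+\pi_-F_+\quad\text{under }\sigma'.
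\]
Note that $\mathcal G-\mathcal G'=\zeta(F_+-F_-)$. By the chain rule, the divergence to be bounded is $J\,\E\KL(\mathcal G'\|\mathcal G)$.

\emph{Plain design.} The divergence between $F^x_+$ and $F^x_-$, in either order, is $x\mu\beta\log\frac{1+\beta}{1-\beta}\le3x\mu\beta^2$. For any two laws,
\begin{equation}\label{eq:tri}
\sum\frac{(P-P')^2}{P+P'}\le2\sum(\sqrt P-\sqrt{P'})^2\le2\KL(P\|P').
\end{equation}
If $|\zeta|>1/2$, convexity gives $\KL(\mathcal G'\|\mathcal G)\le3\mu\beta^2/R\le12\zeta^2\mu\beta^2/R$. If $|\zeta|\le1/2$, then $\mathcal G\ge(F_++F_-)/4$, and \eqref{eq:tri} gives $\KL\le\chi^2\le24\zeta^2\mu\beta^2/R$. Again by \eqref{eq:tri},
\[
\E\zeta^2=\frac12\sum\frac{(\bar F_+-\bar F_-)^2}{\bar F_++\bar F_-}\le\min(1,3\mu\beta^2).
\]
This proves both bounds.

\emph{Masked design.} The laws $F^x_+$ and $F^x_-$ live on the two coordinate axes and agree at the origin. Hence
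\[
\sum\frac{(F^x_+-F^x_-)^2}{F^x_\circ}=2e^{x-2x\mu}\big(e^{2x\mu^2}-1\big)\le Cx\mu^2.
\]
Since $\mathcal G\ge\pi_\circ F_\circ$, we get $\KL(\mathcal G'\|\mathcal G)\le C(\zeta^2/\pi_\circ)\mu^2/R$. By Bayes' formula,
\[
\E\frac{\zeta^2}{\pi_\circ}=\frac{(1-\alpha)^2}{4\alpha}\sum\frac{(\bar F_+-\bar F_-)^2}{\bar F_\circ}\le\frac{C\mu^2}\alpha.
\]
The total is at most $CJ\mu^4/(\alpha R)=C\kappa$.
\end{proof}

\medskip\noindent\textbf{From counts to a block.}
Let $\bar Z=1-\bar w+\sum_uw_u$ be the total intensity, which is the same in all rows. Call the weights and biases \emph{good} if
\[
\sum_uw_u\le\bar w,\qquad\sum_uw_u|b_u|\ge\varepsilon,\qquad\bar Z\ge1/2.
\]
Dividing the intensities by $\bar Z$ gives a law $P_{\sigma_i}$ for row $i$. For good weights and biases, $\bar Z\le1$, each of these laws has mass between $\varepsilon$ and $\bar w$ on the nonzero patterns, and $\TV(P_{+1},P_{-1})\ge\varepsilon$.

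Shuffle the occurrences in each row and keep the first $m$. A row's total count is Poisson with mean at least $8m$, so it is below $m$ with probability at most $e^{-4m}\le n^{-4}$. Up to total variation $n^{-3}$, we obtain an $R\times m$ block of independent cells with laws $P_{\sigma_i}$. This map uses no unknown parameter. Lower bounds for the Poisson experiment therefore transfer to the block. The loss, for each hypothesis, is at most $n^{-3}$ plus the probability that the weights and biases are not good.

\subsection{Proof of Theorem \ref{thm:lower}}
\noindent\textbf{Step 1: The surrounding network.}
There is a $K_s\times K_r$ array $(x_{kl})$ of patterns with distinct rows and distinct columns. If $K_s\ge K_r$, take $K_s$ distinct vectors in $\X^{K_r}$ that include the $K_r$ vectors with a fixed nonzero pattern in one position and $0$ elsewhere. Otherwise transpose this construction. For $(k,l)\ne(1,1)$, let $P_{kl}$ be the mixture of point masses at $0$ and $x_{kl}$ with weights $1-\rho$ and $\rho$. Any two different laws of this form are at distance $\rho$.

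Sender community $1$ receives $R$ nodes. Receiver community $1$ receives $m$ nodes, or $2m$ in the last case of Step 3. The other nodes are spread evenly over the other communities, and Assumption \ref{as:size} holds.

Inside block $(1,1)$ we only use laws whose nonzero mass lies in $[\varepsilon,\rho/2]$. Such a law is at distance at least $\varepsilon$ from every law above. So Assumption \ref{as:sep} holds, also when community $1$ is split into two parts that are separated inside this block. The other blocks have known laws and can be simulated, and diagonal entries can be discarded. It remains to analyze block $(1,1)$.

\medskip\noindent\textbf{Step 2: Parameters.}
Take $J=Q/2-1\ge Q/4$ and $\bar w=\rho/2$. Then $N'/R=16m$ and $N'/J\le192/q$. Recall that $\varepsilon/\rho\le\sqrt c$ is small.

In the plain design, take $\mu=\rho N'/(2J)$ and $\beta=2\varepsilon/\rho$. The weights and biases are always good, and
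\begin{equation}\label{eq:plain}
\kappa\le\frac{Cm\varepsilon^4}{\rho^2q},\qquad\frac{J\mu\beta^2}R=\frac{32m\varepsilon^2}\rho.
\end{equation}

We use the masked design only when $q>\rho$. Take $\mu=2\varepsilon N'/J$ and $\alpha=a\rho N'/J$, where $a=\delta/4000$. Then $\mu\le1$ and $\alpha\le192a$. The active pairs have total weight at most $2\varepsilon\le\rho/4$, and at least $\varepsilon$ unless more than half of the pairs are decoys. The decoys have expected total weight $a\rho$. By Markov's inequality, the weights and biases are good except with probability $4a+2\alpha\le\delta/10$. Also
\begin{equation}\label{eq:masked}
\kappa\le\frac{Cm\varepsilon^4}{a\rho q^2}.
\end{equation}

\medskip\noindent\textbf{Step 3: Counting.}
Suppose first that $\varepsilon^2\le2c(\rho+q)\sqrt{\min(\rho,q)/m}$. Take $R=2M$. Use the plain design if $q\le\rho$ and the masked design otherwise. By \eqref{eq:plain} and \eqref{eq:masked}, $\kappa\le Cc^2/a$. The vector $\sigma=0$ gives $(K_s,K_r)$ communities, and a balanced sign vector gives $(K_s+1,K_r)$. For small $c$, Lemma \ref{lem:poisson}(a) bounds the total variation distance between the two Poisson mixtures by $\delta/2$. This proves (a) in this case.

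Otherwise $\varepsilon^2\le2c\rho/\sqrt N$. Give the block $2M$ rows and $2m$ columns, with independent uniform balanced sign vectors $\sigma$ and $\psi$. In cell $(i,j)$, give pattern $(1,\pm)$ probability $\frac\rho4(1\pm2\varepsilon\sigma_i\psi_j/\rho)$, and put the remaining mass on $0$. This model is in $\Theta$ and has $(K_s+1,K_r+1)$ communities. Compare it with the model in which both patterns have probability $\rho/4$. With $\theta=2\varepsilon^2/\rho$,
\[
1+\chi^2=\E\prod_{i,j}(1+\theta\sigma_i\sigma'_i\psi_j\psi'_j)
\le\E e^{\theta\langle\sigma,\sigma'\rangle\langle\psi,\psi'\rangle}
\le\E e^{2m\theta^2\langle\sigma,\sigma'\rangle^2}\le(1-16N\theta^2)^{-1/2}.
\]
Here we used the variance proxies $4m$ and $4M$, and (F2). Since $N\theta^2\le16c^2$, part (a) follows.

\medskip\noindent\textbf{Step 4: Exact recovery.}
Take $R=2M+1$ and a vector $\sigma$ with $M+1$ positive and $M$ negative entries. Flipping one positive entry gives $M+1$ different partitions. All satisfy Assumption \ref{as:size} and have the same counts.

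Put $\lambda=\log M/m$. If $\varepsilon^2\le2c\rho\lambda$, use the plain design and the second bound in Lemma \ref{lem:poisson}(b). Otherwise $\varepsilon^2\le2c(\rho+q)\sqrt{\lambda\min(\rho,q)}$. In that case choose the design as in Step 3 and use the first bound. By \eqref{eq:plain} and \eqref{eq:masked}, each of the $M+1$ laws has divergence at most $(Cc/a)\log M$ from $\mathbf P_\sigma$. By Fano's inequality, a uniformly chosen flip is identified with probability at most $Cc/a+\log2/\log(M+1)$. This is below $\delta/2$ for small $c$ and large $n$. Transferring to the network proves (b). \qed

\subsection{Proof of Theorem \ref{thm:layers}}
Write $H_e=H(\min\{p/e,1/2\})$, which is continuous in $e$. Let $\X_e$ be the set of patterns with at most $pL/e$ edges. The usual estimates for Hamming balls give $|\X_e|\le2^{LH_e}$, and $|\X_e|=2^{LH_e-o(L)}$ for fixed $e$ as $L\to\infty$.

(a) Choose a constant $\varepsilon_1<\varepsilon$ with $H_{\varepsilon_1}\le(1+\gamma/2)H_\varepsilon$. Then $|\X_{\varepsilon_1}|\le(Mm^{3/2})^{1-\gamma/2}\le Nm^{1/2-\gamma}$. Let $P,P'$ be block laws at distance at least $\varepsilon$. By Markov's inequality, $P$ has mass at most $\varepsilon_1$ outside $\X_{\varepsilon_1}$. The positive parts of the $d_x$ over $x\in\X_{\varepsilon_1}$ therefore sum to at least $\varepsilon-\varepsilon_1$. By the Cauchy--Schwarz inequality,
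\[
\Gamma_N(P,P')\ge\frac{(\varepsilon-\varepsilon_1)^2}{2+m^{1/2-\gamma}}.
\]
Since $m\ge n^\gamma$, this is of larger order than $\sqrt{\log n/m}$. As $V_N\le2$, Theorem \ref{thm:cert}(b) applies.

(b) Choose constants $\varepsilon<\varepsilon_2<\varepsilon_1<\min(1,\varepsilon+1/2)$ with $H_{\varepsilon_1}\ge H_\varepsilon/(1+\gamma/2)$. Form $J=\lfloor(|\X_{\varepsilon_1}|-1)/2\rfloor$ pairs from the nonzero patterns of $\X_{\varepsilon_1}$. The hypothesis on $L$ gives
\[
a:=Mm^{3/2}/J\longrightarrow0.
\]
Use the masked design with $R=2M$, $\bar w=\varepsilon_1$, $\mu=\varepsilon_2N'/J$ and $\alpha=aN'/J$. Both $\mu$ and $\alpha$ tend to zero. The total decoy weight has mean $a$, and the total active weight tends to $\varepsilon_2$ in probability. So the weights and biases are good with probability $1-o(1)$. On that event, a cell has at most $\varepsilon_1\cdot pL/\varepsilon_1=pL$ edges in expectation. Moreover,
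\[
\kappa\le\frac{N'^3}{aJ^2R}\le\frac{CM^2m^3}{aJ^2}=Ca\longrightarrow0.
\]
Put all other senders in one community and all other receivers in one community, and give every other cell the pattern $0$. For good weights and biases the resulting models belong to $\Theta_p$. They have $(2,2)$ communities when $\sigma=0$, and $(3,2)$ when $\sigma$ is a balanced sign vector. By Lemma \ref{lem:poisson}(a), the two mixtures are at total variation distance $o(1)$.

(c) With $\rho=1$ we have $r(1/n)\le1/n+(1+q)/\sqrt n$, so Theorem \ref{thm:gof} gives the first claim. For the second, $p=1$ gives $\X_{\varepsilon_1}=\X$. Hence $a\to0$ whenever $Q/n^{5/2}\to\infty$, and this is all that the proof of (b) required of $L$. \qed

\subsection{Proof of Theorem \ref{thm:hard}}
We treat tuples of variables as nodes, as in \cite{FPV}, and use a third tuple to name a pair of patterns. We may assume that $\eta\le1/2$. Put $a=\lceil2/\eta\rceil$ and consider $n=v^a$. Let $J=\min(Q/2-1,n^3)$, and let $b\le3a$ be the largest integer with $v^b\le J$. Pass to a subsequence on which $b$ is constant. Set
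\[
k=2a+b,\qquad\beta=\varepsilon/\rho,\qquad h_0=\lceil3n^2\log n\rceil,\qquad h=\lfloor\rho h_0\log n\rfloor.
\]
The hypothesis and $\varepsilon^2/\rho\le1$ give $\varepsilon^2/\rho\le2n^{-\eta}\sqrt J/n$. Since $n\sqrt J\le v^{(k+1)/2}$ and $n^{-\eta}\le v^{-2}$,
\[
h\beta^2\le8n^{-\eta}\,n\sqrt J\log^2n\le v^{k/2-1}
\]
for large $v$. Conjecture \ref{conj} therefore applies to $h$ clauses with bias $\beta$.

Identify the nodes with $[v]^a$, and name $2v^b$ nonzero patterns $(u,\pm)$, $u\in[v]^b$. Read a clause with tuple $(i,j,u)\in[v]^a\times[v]^a\times[v]^b$ and sign $y$ as the pattern $(u,y)$ at position $(i,j)$. Generate $h_0$ observations independently. Each is the next clause with probability $\rho$, and otherwise the pattern $0$ at a uniform position. By Markov's inequality, the clauses run out with probability at most $1/\log n$. Some position is missed with probability at most $1/n$. Keep the first observation at each position and delete the diagonal. Up to total variation $o(1)$, the cells are independent given $z$, with the following laws.

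In the null case all cells have the same law, so $(K_s,K_r)=(1,1)$. In the planted case, write $z_i$ and $z_u$ for the products of $z$ over the tuples $i$ and $u$. Cell $(i,j)$ has pattern $(u,y)$ with probability
\[
\frac\rho{2v^b}\,(1+\beta\,y\,z_uz_iz_j).
\]
This is a dependent ML-ScBM with $(2,2)$ communities, given by the signs $z_i$, and with separation $\rho\beta=\varepsilon$. The sum of $z_i$ over all nodes is $(z_1+\dots+z_v)^a$, which is $o(n)$ with probability $1-o(1)$. So both communities have at least $n/3$ nodes. A uniformly consistent polynomial-time estimator would thus distinguish the planted case from the null case with vanishing error, contrary to Conjecture \ref{conj}. \qed

\end{document}
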